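# Testing independence with a separate budget for each variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study independence testing for a distribution over $[n]\times[m]$ when the two coordinates of each sample are read, and paid for, separately. We show that $s_1$ reads of the first coordinate and $s_2$ reads of the second are enough if and only if, up to constant factors,

$$s_1^2s_2\ge n^2m/\epsilon^4,\qquad s_1s_2^2\ge nm^2/\epsilon^4,\qquad s_1s_2\ge nm/\epsilon^4,$$

and each budget is at least the sample complexity of closeness testing on its own alphabet. This holds for all $n,m\ge2$ and every $L_1$ distance $\epsilon$ below an absolute constant. The lower bound applies to fully adaptive testers.

For any fixed number $d$ of variables and all sufficiently small $\epsilon$, we determine the feasible budgets to within one factor logarithmic in the domain size. Our tester uses $d$ rounds of reads. We give an example in which $d-1$ rounds require polynomially larger budgets.

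## 1 Introduction

Mara curates a bank of frozen blood specimens. She suspects that the viral strain in a vial depends on the clinic that sent it. The clinic is printed on the label, but identifying the strain takes a sequencing run. She can read many labels and then choose a few vials to sequence. How much sequencing can the labels save her?

Suppose that independent samples of a distribution $A$ over $[n]\times[m]$ lie hidden, and a tester uncovers them one coordinate at a time. It may uncover $s_1$ first coordinates and $s_2$ second coordinates, in any order it likes. For which pairs $(s_1,s_2)$ can it tell whether $A$ is independent or $\epsilon$-far from independent?

The case $s_1=s_2$ is the usual sampling problem. Batu, Fischer, Fortnow, Kumar, Rubinfeld and White [4] gave the bound $n^{2/3}m^{1/3}$ for $n\ge m$, up to $\mathrm{poly}(\log n,\epsilon^{-1})$ factors. After further work [11, 1], Diakonikolas and Kane [8] obtained the tight bound $\Theta(n^{2/3}m^{1/3}\epsilon^{-4/3}+\sqrt{nm}\,\epsilon^{-2})$ and its analogue for $d$ variables.

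Unlimited $s_1$, with a uniform first marginal, corresponds to the query model of Levi, Ron and Rubinfeld [11]. The complexity there is $\Theta(f(m))$ [8], where

$$f(m)=\max\{m^{2/3}\epsilon^{-4/3},\ m^{1/2}\epsilon^{-2}\}$$

is the sample complexity of closeness testing [7]. To our knowledge, no tight bound was known between these two cases.

The closest trade-off we know is due to Andoni, Malkin and Nosatzki [2]. Two parties each hold one coordinate of $t$ samples. For constant $\epsilon$, $n\ge m$ and $t$ above the sample complexity, they test independence with $\tilde O(n^2m/t^2+nm/t+\sqrt m)$ bits of communication. In that model each party sees all of its data for free, and the lower bound they prove for independence is $\Omega(\sqrt m)$.

Choosing expensive measurements on the basis of cheap ones goes back to Neyman's two-phase sampling [13]. It also appears in active property testing [3] and in label-efficient two-sample testing [12]. Goldreich and Ron [10] charge for reading coordinates of samples, but use the earth mover's distance. Closeness testing with two unequal sample sizes is treated in [5, 8].

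**Our results.** For two variables and all $\epsilon$ below an absolute constant, we show that the feasible budgets are, up to constant factors, exactly those satisfying

$$s_1^2s_2\ge \frac{n^2m}{\epsilon^4},\qquad s_1s_2^2\ge \frac{nm^2}{\epsilon^4},\qquad s_1s_2\ge \frac{nm}{\epsilon^4},\qquad s_1\ge f(n),\qquad s_2\ge f(m) \tag{1}$$

(Theorems 6 and 9). The bound $n^{2/3}m^{1/3}$ is the point where the first constraint meets the diagonal. For small constant $\epsilon$, and $s_1$ at least a large constant times $n^{2/3}$, the number of vials that Mara must sequence is

$$\Theta\left(m(n/s_1)^2+m(n/s_1)^{1/2}+m^{2/3}\right).$$

When $n=m$, for instance, she can reduce the sequencing from order $n$ to order $n^{2/3}$. Doing so takes $\Theta(n^{5/3})$ labels, and further labels do not help.

For fixed $d$ and $\epsilon$ below a constant depending on $d$, we give a closed formula for the feasible budgets of $d$ variables (Definition 1). The upper bound loses a constant factor in the budgets. For $d\ge3$ the lower bound loses a factor logarithmic in the domain size, and we leave that gap open. Some savings now come for free. Three variables over $[n]$ need $\Theta(n^{3/2})$ samples at constant $\epsilon$, yet budgets of order $(n^{3/2},n^{3/2},n)$ are enough.

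Finally, we show that all $d$ rounds of our tester can be necessary (Theorem 15). For $d$ variables over $[n]$ and small constant $\epsilon$, there are budgets that suffice with $d$ rounds, but fail with $d-1$ rounds even after they are all multiplied by $\Omega(n^{1/3}/\log n)$. This is an adaptivity hierarchy in the spirit of Canonne and Gur [6].

**Overview of our techniques.** Our starting point is the sieve of [4], which decides what to do with a sample by looking at one coordinate. There it is used to make a marginal uniform. We use a cascade of sieves to avoid reading coordinates. Each stage discards samples outside a random sub-alphabet, a device also used in [2]. It also discards samples that can no longer collide with another sample. We flatten the marginals as in [8] and apply the $L_2$ statistic of [7] to the survivors. A form of Levin's work investment strategy (see [9]) handles dependence that is concentrated on a few values.

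The lower bound combines the heavy and light values of [4], assigned at random as in [8], with Paninski's paired perturbation [14]. The obstacle is adaptivity. The counts in different cells are no longer independent, and the tester can pursue any cell that looks promising.

We put all the dependence in one bit of the last coordinate, so that everything else can be generated in advance. Conditioned on this data and on an auxiliary clock, the likelihood ratio factors over the values of any one coordinate, whatever the tester does. We deduce that a successful tester must produce many collisions, each discounted by the *square* of the posterior probability that its value in that coordinate is light. We then bound the number of collisions that the budgets allow.

## 2 Some preliminary tools

We write $|\cdot|$ for the $L_1$ norm and $\|\cdot\|$ for the $L_2$ norm. Logarithms are natural. The number $d\ge2$ of variables is fixed, and implicit constants depend only on $d$ unless we say otherwise.

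### 2.1 Reads and budgets

Let $A$ be a distribution over $[n_1]\times\dots\times[n_d]$, with all $n_k\ge2$, and put $N=n_1\cdots n_d$. We call $A$ *independent* if it is a product distribution, and *$\epsilon$-far* if $|A-P|>\epsilon$ for every product distribution $P$.

A tester faces an infinite sequence of hidden independent samples of $A$, called *records*. A *read* reveals one chosen coordinate of one chosen record. A tester with *budgets* $s=(s_1,\dots,s_d)$ makes at most $s_k$ reads of coordinate $k$. With probability at least $2/3$, it must output PASS when $A$ is independent and FAIL when $A$ is $\epsilon$-far. It uses $r$ *rounds* if its reads come in $r$ batches, each chosen from the answers to the earlier batches.

**Definition 1** *Number the coordinates so that $s_1\ge\dots\ge s_d\ge1$. Let $\nu_k=\min\{n_k,s_k\}$, $V_0=1$ and $V_k=\nu_1\cdots\nu_k$. Set*

$$\sigma=\min_{k\in[d]}s_kV_{k-1},\qquad W=\min_{k\in[d]}s_k\max\{\sigma,V_{k-1}\},\qquad \Phi(s)=\frac{WV_d}{N^2}.$$

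*We call $s$* sufficient *if $\Phi(s)\ge\epsilon^{-4}$.*

Informally, $\nu_k$ is the effective size of the $k$-th alphabet after flattening. The tester starts with about $\sigma$ records, and finds about $W/V_d$ colliding pairs on alphabets of these sizes. The next two lemmas remain valid if $n_d=1$.

**Lemma 2** *The following hold.*

*(a) $\Phi(ts)\ge t\,\Phi(s)$ for $t\ge1$.*

*(b) $1/V_d\le W/\sigma^2\le1$.*

*(c) The minimum defining $W$ is attained at some $k$ for which $\sigma=\min_{l\le k}s_lV_{l-1}$.*

*(d) If $s_k<n_k$ for two different indices $k$, then $W\le V_d$.*

PROOF: Part (a) holds because $\sigma$ and all the $V_k$ are nondecreasing in $s$.

Let $\ell$ attain the minimum defining $\sigma$. Then $\sigma\ge V_{\ell-1}$ and $\sigma\ge s_\ell$, so the $\ell$-th term in $W$ is $s_\ell\sigma\le\sigma^2$. The $k$-th term is always at least $s_k\sigma$. This is at least $\sigma^2/V_{k-1}$, which gives (b). For $k<\ell$ it is at least $s_\ell\sigma$, which gives (c).

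For (d), let the two indices be $k<l$. Then $\sigma\le s_kV_{k-1}=V_k\le V_{l-1}$, and so $W\le s_lV_{l-1}=V_l\le V_d$. ■

**Lemma 3** *Let $d=2$, $(n_1,n_2)=(n,m)$ and $s_1\ge s_2\ge1$. Put $\psi(t)=\min\{t,t^2\}$, $a=\min\{s_1/n,s_2\}$ and $b=s_2/m$. Then $\Phi=\psi(a)\psi(b)$. For $\epsilon\le1$, the budgets are sufficient if and only if (1) holds.*

PROOF: Here $\sigma=\min\{s_1,s_2\nu_1\}\ge\nu_1$, so $W=s_2\sigma$. The formula follows from $\sigma\nu_1/n^2=\psi(a)$ and $s_2\nu_2/m^2=\psi(b)$.

Sufficiency therefore means that both $\psi(s_1/n)\psi(b)$ and $s_2\psi(b)$ are at least $\epsilon^{-4}$. The first quantity is a minimum of four monomials. Three give the first three conditions in (1), and the condition on $(s_1s_2/nm)^2$ follows from the third. The second quantity gives $s_2\ge f(m)$. The condition $s_1\ge f(n)$ says that $s_1\psi(s_1/n)\ge\epsilon^{-4}$, which is implied because $s_1\ge\psi(b)$. ■

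### 2.2 Tools from earlier work

To *split* an alphabet by a multiset, give a value that occurs $t$ times in the multiset $t+1$ copies. Thereafter, replace each occurrence of that value by a uniformly random copy.

**Theorem 4 ([8, Lemma 2.6])** *If a distribution $p$ is split by $\mathrm{Poi}(\nu)$ independent samples of $p$, then the resulting distribution $\hat p$ satisfies $\mathrm E\|\hat p\|^2\le1/\nu$.*

**Theorem 5 (see [7])** *Let $X\sim\mathrm{Poi}(\alpha)$ and $Y\sim\mathrm{Poi}(\beta)$ be independent. Then $(X-Y)^2-X-Y$ has mean $(\alpha-\beta)^2$ and variance $4(\alpha+\beta)(\alpha-\beta)^2+2(\alpha+\beta)^2$.*

## 3 Testing independence within the budgets

**Theorem 6** *Let $0<\epsilon\le1$. If $s$ is sufficient, then there is a tester with budgets $O(s)$ that uses $d$ rounds.*

By Lemma 2(a), we may assume that $\Phi\ge C_0\epsilon^{-4}$ for a large constant $C_0$. The implicit constants in the rest of this section do not depend on $C_0$.

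The tester first splits the $k$-th alphabet by $\mathrm{Poi}(\nu_k)$ fresh reads of coordinate $k$, for each $k$. This preserves the $L_1$ distance between $A$ and the product of its marginals. Put $K=300d$. By Theorem 4 and Markov's inequality, with probability at least $0.99$ the new alphabet sizes $\hat n_k$ and the new marginals $p_k$ satisfy

$$n_k\le\hat n_k\le Kn_k,\qquad \|p_k\|^2\le K/\nu_k\qquad\text{for all }k. \tag{2}$$

We condition on a splitting that satisfies (2). For the rest of the section, $A$ denotes the split distribution and $B=p_1\times\dots\times p_d$. A record of $B$ is simulated by answering each read from a fresh record of $A$.

### 3.1 A cascade of sieves

Let $\rho=W/\sigma^2$ and $\rho_k=\max\{\rho,1/V_k\}$. By Lemma 2(b), $\rho_0=1$ and $\rho_d=\rho$. Also $1/\nu_k\le\rho_k/\rho_{k-1}\le1$.

A *random box* is a set $I=I_1\times\dots\times I_d$, where the $I_k\subseteq[\hat n_k]$ are independent uniformly random subsets of size $\lceil\hat n_k\rho_k/\rho_{k-1}\rceil$. Let $f_k=|I_k|/\hat n_k$ and $F_k=f_1\cdots f_k$. The numbers being rounded are at least 1, so

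$$f_k\ge1/\nu_k,\qquad \rho_k\le F_k\le2^d\rho_k.$$

**Algorithm** *Cascade*$(\lambda)$

1. Choose a random box $I$. Take $\mathrm{Poi}(\lambda)$ fresh records of $A$ and, independently, $\mathrm{Poi}(\lambda)$ fresh records of $B$.
2. For $k=1,\dots,d$:
   - Read coordinate $k$ of each surviving record, and discard the record if its value is outside $I_k$.
   - Discard each record that agrees with no other survivor, of either kind, on all of its first $k$ coordinates.
3. Let $X_x$ and $Y_x$ count the survivors from $A$ and $B$ that equal $x$. Return $Z=\sum_{x\in I}\big((X_x-Y_x)^2-X_x-Y_x\big)$.

**Lemma 7** *Let $\lambda=\tau\sigma$ with $0<\tau\le1$, and put*

$$M=\lambda^2\sum_{x\in I}(A(x)-B(x))^2,\qquad U=\lambda^2\sum_{x\in I}B(x)^2.$$

*(a) Given $I$, the output $Z$ has mean $M$ and variance $O(U+M+M\sqrt{U+M})$.*

*(b) $\mathrm E\,U=O(\tau^2W/V_d)$.*

*(c) If $A$ is independent, the expected number of reads of coordinate $k$ is $O(\tau s_k)$.*

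PROOF: (a) If two or more records equal some $x\in I$, none of them is discarded. A cell with exactly one record would contribute zero to $Z$. Hence $Z$ is unchanged if $X_x,Y_x$ count all the original records. These counts are independent Poisson variables with means $\alpha_x=\lambda A(x)$ and $\beta_x=\lambda B(x)$. Apply Theorem 5, noting that $\sum_{x\in I}(\alpha_x+\beta_x)^2\le8U+2M$, and therefore $\alpha_x+\beta_x\le\sqrt{8U+2M}$ on $I$.

(b) By (2), $\mathrm E\,U=\lambda^2F_d\prod_k\|p_k\|^2=O(\tau^2\sigma^2\rho/V_d)$.

(c) For $k=1$ the expectation is $2\lambda\le2\tau s_1$. For $k\ge2$, a record is read only if its first $k-1$ coordinates lie in $I_1\times\dots\times I_{k-1}$ and are shared with another record. A Poisson variable $X$ of mean $\alpha$ satisfies $\mathrm E[X\mathbf 1_{X\ge2}]\le\min\{\alpha,\alpha^2\}$. So the expectation is at most

$$F_{k-1}\min\Big\{2\lambda,\ 4\lambda^2\prod_{l<k}\|p_l\|^2\Big\}=O\left(\tau\cdot\frac{\rho_{k-1}\sigma^2}{\max\{\sigma,V_{k-1}\}}\right).$$

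If $\rho_{k-1}=\rho$, the last fraction is at most $s_k$ by the definition of $W$. Otherwise it is at most $\sigma/V_{k-1}\le s_k$. ■

### 3.2 Finding a box that shows the dependence

A single box may miss the dependence entirely. We show that in a sequence of boxes, some $r$-th box is likely to show a discrepancy of order $r\epsilon$. Let $\delta=\epsilon/24$ and $R=\lceil96(1+K)^d/\epsilon^2\rceil$.

**Lemma 8** *Suppose that $|A-B|\ge\epsilon$, and draw $R$ independent random boxes. With probability at least $1-e^{-5}$, there is an $r\le R$ such that the $r$-th box $I$ satisfies*

$$\sum_{x\in I}(A(x)-B(x))^2\ge\frac{\rho\,r^2\delta^2}{K^dN}.$$

PROOF: Let $D=F_d^{-1}\sum_{x\in I}\max\{B(x)-A(x),0\}$. Then $\mathrm ED\ge\epsilon/2$ and $D\le\prod_k\big(p_k(I_k)/f_k\big)$. Two distinct values both lie in $I_k$ with probability at most $f_k^2$, so

$$\mathrm ED^2\le\prod_k\left(1+\|p_k\|^2/f_k\right)\le(1+K)^d.$$

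It follows that $\mathrm E\min\{D,R\delta\}\ge\mathrm ED-\mathrm ED^2/(R\delta)\ge\epsilon/4=6\delta$. Therefore

$$\sum_{r=1}^R\Pr[D\ge r\delta]=\mathrm E\min\{R,\lfloor D/\delta\rfloor\}\ge5.$$

By independence, with probability at least $1-e^{-5}$ there is an $r$ whose box has $D\ge r\delta$. That box has at most $F_dK^dN$ cells. By Cauchy–Schwarz, its sum of squares is at least $(F_dr\delta)^2/(F_dK^dN)$, and $F_d\ge\rho$. ■

### 3.3 Putting the cascades together

**Algorithm** *TestWithBudgets*$(s,\epsilon)$

1. Split the alphabets.
2. For $r=1,\dots,R$ in parallel, let $Z_r=$ *Cascade*$(\sigma r^{-4/3})$.
3. FAIL if $Z_r\ge\theta_r$ for some $r$, where $\theta_r=r^{-2/3}\delta^2W/(2K^dN)$. Otherwise PASS.

The algorithm also stops with FAIL if it is about to exceed $C_1s_k$ reads of some coordinate $k$, where $C_1$ is a large constant.

PROOF OF THEOREM 6: The reads for step 1 can be made together with the first stage of the cascades, so $d$ rounds suffice. Let $M_r,U_r$ be the quantities of Lemma 7 for the $r$-th cascade. By Lemma 7(b),

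$$\sum_r\frac{\mathrm E\,U_r}{\theta_r^2}=O\left(\frac{N^2}{\epsilon^4WV_d}\sum_rr^{-4/3}\right)=O(1/C_0). \tag{3}$$

Suppose that $A$ is independent. By Lemma 7(c) and the convergence of $\sum r^{-4/3}$, the expected number of reads of coordinate $k$ is $O(s_k)$. For large $C_1$, the algorithm thus stops early with probability at most $0.01$. Every $M_r$ is zero, so Chebyshev's inequality and (3) show that step 3 fails with probability $O(1/C_0)$.

Suppose that the input is $\epsilon$-far, so that $|A-B|\ge\epsilon$. Stopping early gives the right answer, so we may ignore it. By Lemma 8, (3) and Markov's inequality, with probability at least $0.98$ over the boxes there is an $r$ with $M_r\ge2\theta_r$ and $U_r=O(\theta_r^2/C_0)$.

Since $r=O(\epsilon^{-2})$ and $W/N\ge\Phi$, we have $\theta_r=\Omega(\epsilon^{10/3}\Phi)=\Omega(C_0)$. Thus $(U_r+M_r)/M_r^2=O(1/C_0)$. By Lemma 7(a) and Chebyshev's inequality, $Z_r<\theta_r$ has conditional probability $O(C_0^{-1/2})$.

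For large $C_0$ the total error, including the failure of (2), is below $1/3$ in both cases. ■

## 4 Lower bound for adaptive testers

**Theorem 9** *For each $d\ge2$ there are constants $\epsilon_0,C>0$ such that the following holds for all $n_1,\dots,n_d\ge2$ and $0<\epsilon\le\epsilon_0$. If $s$ is not sufficient, then no tester has budgets $s/(C\log N)$. If in addition $d=2$, then no tester has budgets $s/C$.*

We begin with two reductions. Put $\mu=\frac12(3/8)^d$.

First, call a tester *ordered* if it never repeats a read, and reads coordinate $k$ of a record only after coordinates $1,\dots,k-1$. Inserting the missing reads makes any tester ordered. Since $s_1\ge\dots\ge s_d$, this multiplies the budgets by at most $d$. A majority vote reduces the error to $\mu/16$ at the cost of another constant factor.

So it is enough to rule out ordered testers with error $\mu/16$ and budgets $s/L$. Here $L\ge1$ is a large constant if $d=2$, and a large constant times $\log N$ in general. No implicit constant below depends on $L$.

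Second, we use only $2\lfloor n_d/2\rfloor$ values of the last coordinate, and we rename $\lfloor n_d/2\rfloor$ as $n_d$. The last coordinate is now a pair $(x_d,y)\in[n_d]\times\{\pm1\}$, and one read reveals both parts. We call $x=(x_1,\dots,x_d)$ the *cell* of a record and $y$ its *bit*. The renaming leaves $\sigma$ and $W$ unchanged and multiplies $\nu_d/n_d^2$ by at most 9. With the new parameters, the hypothesis of Theorem 9 gives

$$\Phi\le9\epsilon^{-4}. \tag{4}$$

Sections 4.1 and 4.2 do not use (4).

### 4.1 The hard distributions

Let $\eta_k=\nu_k/(4n_k)\le1/4$. Independently for each $k$ and each $v\in[n_k]$, declare $v$ *heavy* with probability $\eta_k$ and *light* otherwise. Give it weight $\omega_k(v)=1/\eta_k$ if it is heavy, and weight 1 if it is light. Let $p_k$ be the distribution proportional to $\omega_k$, and let $p=p_1\times\dots\times p_d$. The total weight in coordinate $k$ is at least $n_k$, so

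$$p_k(v)\le4/\nu_k\qquad\text{for all }k,v. \tag{5}$$

A cell is *active* if all of its coordinates are light. Let $z_x$ be an independent uniform sign for each active cell, and let $z_x=0$ otherwise. Put $\gamma=9\epsilon/\mu$ and $\epsilon_0=\mu/18$, so that $\gamma\le1/2$. Define

$$A_0(x,y)=\frac{p(x)}2,\qquad A_1(x,y)=p(x)\,\frac{1+\gamma z_xy}2.$$

The distribution $A_0$ is always independent.

**Lemma 10** *With probability at least $\mu/4$, the distribution $A_1$ is $\epsilon$-far.*

PROOF: Write $c$ for the first $d-1$ coordinates, $p'$ for their distribution, and $Q_c$ for the conditional distribution of $(x_d,y)$ given $c$. Suppose that $|A_1-P\times Q|\le\Delta$, where $P$ is a distribution on $c$ and $Q$ is a distribution on $(x_d,y)$. Then $|p'-P|\le\Delta$, and so $\sum_cp'(c)|Q_c-Q|\le2\Delta$. By the triangle inequality,

$$4\Delta\ge\sum_{c,c'}p'(c)p'(c')|Q_c-Q_{c'}|=\gamma\Gamma,\qquad\text{where }\ \Gamma=\sum_{c,c',j}p'(c)p'(c')p_d(j)\,|z_{(c,j)}-z_{(c',j)}|.$$

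If $(c,j)$ is active and $c'\ne c$, then $|z_{(c,j)}-z_{(c',j)}|$ has mean 1 over the signs. For active $(c,j)$ we also have $p'(c)\le1/n_1\le1/2$. Hence $\mathrm E\Gamma$ is at least half the expected mass of the active cells.

Each weight has mean at most 2. By Jensen's inequality, the expected value of $p_k(v)$, given that $v$ is light, is at least $1/(2n_k)$. The light values of each coordinate therefore have expected mass at least $3/8$, and $\mathrm E\Gamma\ge\mu$.

As $\Gamma\le2$, we have $\Gamma\ge\mu/2$ with probability at least $\mu/4$. In that case $\Delta\ge\gamma\mu/8>\epsilon$. ■

A tester with error $\mu/16$ therefore distinguishes the random $A_0$ from the random $A_1$ with advantage at least $\mu/8$. We fix its coins so as to keep this advantage. From now on the tester is deterministic, and $\mathrm E_0$ denotes expectation when it runs on the random $A_0$.

### 4.2 From distinguishing to collisions

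Because $p$ is a product and the tester is ordered, its reads can be answered as follows. For each $k$, prepare a *tape* of $\lfloor s_k\rfloor$ independent samples of $p_k$, and answer each read of coordinate $k$ with the next entry. A read of coordinate $d$ completes a cell $x$. Its bit is a fresh toss of a $\pm1$ coin, whose mean is 0 under $A_0$ and $\gamma z_x$ under $A_1$.

Let $r_x$ be the total number of tosses in cell $x$. Let $h_k(v)$ be the number of occurrences of $v$ on tape $k$. Note that $\sum_{x:\,x_k=v}r_x\le h_k(v)$.

For the analysis we also draw a *clock* $T_k$ for each coordinate. Given the weights, it is a sum of $\lfloor s_k\rfloor$ independent exponential variables of rate $\sum_v\omega_k(v)$, independent of everything else. The tester sees neither the clocks nor the unused tape entries.

The clock cancels the normalization of $p_k$. As a function of the weights, the joint density of tape $k$ and $T_k$ is proportional to

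$$\prod_v\omega_k(v)^{h_k(v)}e^{-\omega_k(v)T_k}.$$

So, given the tapes and clocks, the weights are still independent. The posterior probability $w_k(v)$ that $v$ is light is at most the posterior odds, which gives

$$w_k(v)\le\eta_k^{\,h_k(v)-1}e^{T_k/\eta_k}. \tag{6}$$

Define the *discount* $\kappa_k(v)=\min\{1,\,2^{h_k(v)}w_k(v)\}$, and note that $\kappa_k(v)\ge w_k(v)$. Let $G$ be the event that $T_k\le(16d/\mu)s_k/n_k$ for all $k$. Since $\mathrm ET_k\le s_k/n_k$, we have $\Pr[G]\ge1-\mu/16$.

**Lemma 11** *Suppose that $T_k\le(16d/\mu)s_k/n_k$. Let $v\in[n_k]$ and $h=h_k(v)$.*

*(a) If $s_k<n_k$ and $h\ge2$, then $\kappa_k(v)=O(2^{-h}s_k/n_k)$.*

*(b) If $s_k\ge n_k$, then $h\,\kappa_k(v)=O(s_k/n_k)$.*

*In either case, $\kappa_k(v)=O(\nu_k/n_k)$ whenever $h\ge2$.*

PROOF: By (6), $\kappa_k(v)\le2(2\eta_k)^{h-1}e^{O(s_k/\nu_k)}$. In case (a) we have $\nu_k=s_k$ and $(2\eta_k)^{h-1}\le2\eta_k\cdot2^{2-h}$.

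In case (b) the bound is $4\cdot2^{-h}e^{O(s_k/n_k)}$. This is at most $4\cdot2^{-h/2}$ once $h$ exceeds a suitable constant times $s_k/n_k$. For smaller $h$, use $\kappa_k(v)\le1$. The last claim follows from (a) and $\kappa_k(v)\le1$. ■

Part (b) says that little is gained by selecting values that occur unusually often, since those values are almost always heavy.

Next we bound the information in one cell, when the tester decides adaptively how often to toss its coin. If the tosses in cell $x$ are $y_1,\dots,y_{r_x}$, let

$$\Lambda_x=\frac12\sum_{z=\pm1}\prod_{i=1}^{r_x}(1+\gamma zy_i).$$

**Lemma 12** *Fix the tapes, and let all tosses be fair. Then the product of the $\Lambda_x$ over any fixed set of cells has mean 1, and*

$$\mathrm E[-\log\Lambda_x]\le96\,\gamma^4\,\mathrm E\binom{r_x}2.$$

PROOF: Write $r=r_x$ and $S_t=y_1+\dots+y_t$. Toss number $t+1$ in cell $x$ multiplies the current value of $\Lambda_x$ by $1+\beta_ty_{t+1}$, where $\beta_t=\gamma\tanh(S_t\operatorname{artanh}\gamma)$. It leaves the other cells unchanged. So every such product is a martingale with boundedly many steps, and has mean 1.

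We have $|\beta_t|\le\min\{1/2,\,2\gamma^2|S_t|\}$. The toss increases $-\log\Lambda_x$, in conditional expectation, by $-\frac12\log(1-\beta_t^2)\le4\gamma^4S_t^2$. Hence

$$\mathrm E[-\log\Lambda_x]\le4\gamma^4X,\qquad\text{where }\ X=\mathrm E\sum_{1\le t<r}S_t^2.$$

The same toss increases $S_t^4$ by $6S_t^2+1$ in conditional expectation, and increases $tS_t^2$ by $S_t^2+t+1$. Both quantities equal 1 at $t=1$. Let $J=\mathbf 1_{r\ge2}$ and $Y=X+\mathrm E[Jr]$. Summing over the second and later tosses gives

$$\mathrm E[JS_r^4]=6X+\mathrm E[Jr]\le6Y,\qquad \mathrm E[JrS_r^2]\ge Y.$$

By Cauchy–Schwarz, $Y^2\le6Y\,\mathrm E[Jr^2]$. Thus $X\le Y\le6\,\mathrm E[Jr^2]\le24\,\mathrm E\binom r2$. ■

We can now show that the tester needs many discounted collisions.

**Lemma 13** *For every $k\in[d]$,*

$$\Psi_k:=\mathrm E_0\left[\mathbf 1_G\sum_x\binom{r_x}2\,\kappa_k(x_k)^2\prod_{l\ne k}\kappa_l(x_l)\right]=\Omega(\epsilon^{-4}).$$

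PROOF: Condition on all the tapes, all the clocks, and the weights in the coordinates other than $k$. This data has the same distribution under $A_0$ and $A_1$. Given the data, the tester's view is determined by its sequence of tosses.

Call a cell $x$ *eligible* if $x_l$ is light for all $l\ne k$. Let $\Lambda(v)$ be the product of $\Lambda_x$ over the eligible cells with $x_k=v$. The weights in coordinate $k$ and the signs are conditionally independent. So the likelihood ratio of the toss sequence, under $A_1$ relative to $A_0$, is

$$\prod_{v\in[n_k]}\big(1+w_k(v)(\Lambda(v)-1)\big).$$

Let $g(t)=t-1-\log t$. By Lemma 12, each factor has mean 1 under $A_0$. The Kullback–Leibler divergence of the $A_0$ view from the $A_1$ view, conditioned on the data, is therefore

$$\sum_v\mathrm E\,g\big(1+w_k(v)(\Lambda(v)-1)\big),$$

where the expectation is over fair tosses.

Fix $v$, and abbreviate $w=w_k(v)$, $h=h_k(v)$ and $\Lambda=\Lambda(v)$. We claim that

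$$g(1+w(\Lambda-1))\le\kappa_k(v)^2\,g(\Lambda). \tag{7}$$

Convexity and $g(1)=0$ bound the left side by $g(\Lambda)$. For the other bound, at most $h$ tosses enter $\Lambda$, so $2^{-h}\le\Lambda\le2^h$. Taylor's theorem gives

$$g(\Lambda)=\frac{(\Lambda-1)^2}{2\xi^2},\qquad g(1+w(\Lambda-1))=\frac{w^2(\Lambda-1)^2}{2\zeta^2},$$

with $\xi$ and $\zeta$ both between 1 and $\Lambda$. Since $\xi/\zeta\le2^h$, the left side of (7) is also at most $4^hw^2g(\Lambda)$. This proves (7).

By Lemma 12, $\mathrm E\,g(\Lambda(v))=\mathrm E[-\log\Lambda(v)]$, and the conditional divergence is at most

$$96\gamma^4\sum_{x\text{ eligible}}\kappa_k(x_k)^2\,\mathrm E\binom{r_x}2.$$

Now multiply by $\mathbf 1_G$ and average over the data. Under $A_0$, given the tapes and clocks, the tester's view is independent of the weights. So the indicator of eligibility averages to $\prod_{l\ne k}w_l(x_l)\le\prod_{l\ne k}\kappa_l(x_l)$, and the whole average is at most $96\gamma^4\Psi_k$.

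By the inequalities of Pinsker and Jensen, the tester's advantage is at most

$$\Pr[\text{not }G]+\sqrt{48\gamma^4\Psi_k}.$$

The advantage is at least $\mu/8$, while $\Pr[\text{not }G]\le\mu/16$. Hence $\Psi_k=\Omega(\gamma^{-4})=\Omega(\epsilon^{-4})$. ■

### 4.3 Two variables

PROOF OF THEOREM 9 FOR $d=2$: Let $a=\min\{s_1/n_1,s_2\}$ and $b=s_2/n_2$, so that $\Phi=\psi(a)\psi(b)$ and $s_2/\nu_2=\max\{1,b\}$.

Condition on the first tape and the first clock, and suppose that $T_1$ satisfies the bound in $G$. Consider a read of coordinate 2 in a record whose first coordinate is $i$. At most $\min\{h_1(i),s_2\}-1$ earlier reads of coordinate 2 have the same $i$. By (5), the new record shares a cell with each of those records with probability at most $4/\nu_2$.

There are at most $s_2/L$ reads of coordinate 2. So, for any function $\varphi\ge0$ determined by the first tape and clock, the conditional expectation of $\sum_x\varphi(x_1)\binom{r_x}2$ under $A_0$ is at most

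$$\frac{4\max\{1,b\}}L\ \max_{i:\,h_1(i)\ge2}\ \varphi(i)\min\{h_1(i),s_2\}. \tag{8}$$

Suppose first that $s_1<n_1$. Use $\kappa_2\le1$ and take $\varphi=\kappa_1^2$. By Lemma 11(a), the maximum over $i$ in (8) is $O(a^2)$. Hence $\Psi_1=O(a^2\max\{1,b\}/L)$. The quantity $a^2\max\{1,b\}$ equals $\Phi$ if $b\ge1$, and is at most 1 otherwise.

Suppose next that $s_1\ge n_1$. On $G$, every cell with $r_x\ge2$ has $\kappa_2(x_2)=O(\min\{1,b\})$ by Lemma 11. Take $\varphi=\kappa_1$. By Lemma 11(b), the maximum over $i$ in (8) is $O(a)$. Hence

$$\Psi_2=O\big(\min\{1,b\}^2\max\{1,b\}\,a/L\big)=O(\Phi/L).$$

In both cases (4) gives $\Psi_k=O(\epsilon^{-4}/L)$ for some $k$. For a large constant $L$, this contradicts Lemma 13. ■

### 4.4 Any fixed number of variables

We now bound how large a group of matching records the tester can assemble. Let $H_k$ be the largest number of records that have coordinate $k$ read and agree on coordinates $1,\dots,k-1$.

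**Lemma 14** *For $k<d$,*

$$\mathrm E_0H_{k+1}\le\frac7{\nu_k}\,\mathrm E_0H_k+\log N.$$

*The same holds if both sides count only the records in some set, provided that a record's membership is decided before its $k$-th coordinate is read.*

PROOF: Condition on the weights. For $u\in[n_1]\times\dots\times[n_k]$, let $Y_u$ count the reads of coordinate $k$ in the counted records that begin with $u_1,\dots,u_{k-1}$. Let $X_u$ count those of these reads that return $u_k$.

By (5) and $4(e-1)\le7$, the process $\exp(X_u-7Y_u/\nu_k)$ is a supermartingale starting at 1. There are at most $N$ choices of $u$, so Jensen's inequality gives

$$\mathrm E_0\max_u(X_u-7Y_u/\nu_k)\le\log N.$$

Finally, $H_{k+1}\le\max_uX_u$ and $Y_u\le H_k$. ■

PROOF OF THEOREM 9 FOR GENERAL $d$: Put $\sigma_k=\min_{l\le k}s_lV_{l-1}$. From $H_k\le s_k$ and Lemma 14, induction on $k$ gives

$$\mathrm E_0H_k=O(\sigma_k/V_{k-1}+\log N).$$

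Let $P_k$ count the pairs of records that have coordinates $1,\dots,k$ read and agree on all of them. Thus $P_d=\sum_x\binom{r_x}2$. Let $P'_k$ count the pairs that have coordinates $1,\dots,k$ read and agree on the first $k-1$.

Applying (5) to the later of the two reads of coordinate $k$ in each pair gives $\mathrm E_0P_k\le(4/\nu_k)\,\mathrm E_0P'_k$. Also $P'_k\le(s_k/L)H_k$, and $P'_k\le P_{k-1}$ for $k\ge2$. So for every $k$,

$$\mathrm E_0P_d\le4^d\,\frac{V_{k-1}}{V_d}\cdot\frac{s_k}L\,\mathrm E_0H_k=O\left(\frac{s_k\max\{\sigma_k,V_{k-1}\}\log N}{LV_d}\right).$$

Choosing $k$ by Lemma 2(c) gives $\mathrm E_0P_d=O(W\log N/(LV_d))$.

Now let $j$ minimize $\nu_j/n_j$. By Lemma 11, and since all discounts are at most 1,

$$\Psi_j=O\left(\Big(\frac{\nu_j}{n_j}\Big)^2\frac W{V_d}\cdot\frac{\log N}L\right).$$

If at most one coordinate has $s_k<n_k$, then $\nu_j/n_j=V_d/N$, and so $(\nu_j/n_j)^2W/V_d=\Phi$. Otherwise this quantity is at most 1 by Lemma 2(d). In both cases (4) gives $\Psi_j=O(\epsilon^{-4}\log N/L)$. This contradicts Lemma 13 when $L$ is a large multiple of $\log N$. ■

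## 5 Lower bound on the number of rounds

The cascade waits for one coordinate before deciding where to read the next. We show that in general none of these waits can be removed.

**Theorem 15** *Fix $d\ge2$ and $0<\epsilon\le\epsilon_0$, and let all $d$ alphabets have size $n\ge2$. With constants depending on $d$ and $\epsilon$:*

*(a) There is a $d$-round tester with budget $O(n^{d-k+2/3})$ for each coordinate $k$.*

*(b) For some $c>0$, there is no $(d-1)$-round tester with budget $c\,n^{d-k+1}/\log n$ for each coordinate $k$.*

PROOF: (a) For $s_k=n^{d-k+2/3}$ we have $\sigma=V_d=n^{d-1/3}$ and $W=n^{d+1/3}$, so $\Phi=1$. By Lemma 2(a), the budgets $\epsilon^{-4}s$ are sufficient, and Theorem 6 applies.

(b) Use the construction of Section 4 with $s_k=n^{d-k+1}$. Then $\nu_k=n$ for $k<d$, and $\nu_d=\lfloor n/2\rfloor$. The reductions of Section 4 preserve the number of rounds, because repetitions run in parallel and an inserted read joins the round of the read that needs it. Within a round, we answer the reads in order of coordinate. So consider an ordered $(d-1)$-round tester with budgets $s/L$, where $L$ is a large multiple of $\log n$.

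For $k<d$, let $\mathcal R_k$ be the set of records whose coordinates $k$ and $k+1$ are requested in the same round. By the pigeonhole principle, every fully read record lies in some $\mathcal R_k$.

Membership in $\mathcal R_k$ is decided before coordinate $k$ is read, and $|\mathcal R_k|\le s_{k+1}=n^{d-k}$. Apply Lemma 14 to $\mathcal R_k$ at coordinates $k,\dots,d-1$. Each of these $d-k$ steps multiplies the bound by $7/n$ and adds $\log N$. Thus $H_d$, restricted to $\mathcal R_k$, has expectation $O(\log n)$.

Summing over $k$ gives $\mathrm E_0H_d=O(\log n)$. Therefore

$$\Psi_d\le\mathrm E_0P_d\le\frac4{\nu_d}\cdot\frac nL\,\mathrm E_0H_d=O\left(\frac{\log n}L\right),$$

which contradicts Lemma 13. ■
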